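\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\pred}{\mathsf{PRED}}
\newcommand{\Qu}{\mathsf{Q}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPTIME}{\mathsf{EXPTIME}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ev}{ev}
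\DeclareMathOperator{\Dist}{Dist}

\title{Two complexity classifications for high-order estimation-based properties of labeled finite-state automata\\
--- {\large The rank of a sequence of agents and the level of a predicate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
An order-$n$ estimation-based property of a finite-state automaton constrains the nested state estimates of $n$ agents. Zhang, Han, Giua, and Seatzu showed that such properties can be verified in $n$-$\EXPTIME$. We replace this bound by two exact classifications.

First, every fixed sequence of agents has a \emph{rank} $r\le n$, obtained by comparing their labeling functions. Verification is in $(r-1)$-$\EXPSPACE$ whenever membership in the predicate can be tested in polynomial space. If every agent has at least two labels, it is complete for this class for some fixed predicate. Second, every fixed predicate that refers to states, or to state tuples of a fixed length, only through finitely many colors has a computable \emph{level} $k\le n+1$. With the labeling functions as part of the input, verification is trivial for $k=0$, $\NL$-complete for $k=1$, and $(k-2)$-$\EXPSPACE$-complete for $k\ge2$. For fixed projections onto pairwise comparable sets of at least two events, the two results combine to give the complexity of every such predicate. They also refute an earlier exponential-time claim for nested observable event sets.

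\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that agents $A_1,\dots,A_n$ watch a publicly known \emph{finite-state automaton} (FSA) $G$, each through its own labeling function. Agent $A_1$ estimates the state of $G$, agent $A_2$ estimates the estimate of $A_1$, and so on. An \emph{order-$n$ estimation-based property} requires that the estimate of $A_n$ always satisfy a given predicate. Zhang, Han, Giua, and Seatzu \cite{ZHGS} introduced these properties and verified them in $n$-$\EXPTIME$ by means of a \emph{high-order observer}. We ask how many of these exponentials are needed for given agents, and how many for a given predicate.

As an illustration, let a user reason about what an intruder knows about the user's own estimate. The agents are then user, intruder, user, and the general bound of \cite{ZHGS} is $3$-$\EXPTIME$. Suppose that both observe through projections and see at least two events. By our first result, the hardest properties are $\PSPACE$-complete if the intruder sees every event that the user sees. They are $\EXPSPACE$-complete if the intruder sees a strict subset of those events, and $2$-$\EXPSPACE$-complete if the two event sets are incomparable. Our second result explains why particular properties can be much easier than the hardest ones.

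For one agent, current-state opacity is $\PSPACE$-complete \cite{CDM} and critical observability is $\NL$-complete \cite{Masopust}. For two agents, Cui et al.\ study high-order opacity \cite{CYLG} and more general epistemic properties \cite{CMLY}. They give a doubly exponential algorithm, and singly exponential algorithms for some fragments. Zhang \cite{Zhang26} gives a doubly exponential algorithm for an order-$2$ property of past states.

The closest complexity results come from epistemic logic with perfect recall, where nested estimates appear as van der Meyden's $k$-trees \cite{Meyden}. Bozzelli, Maubert, and Murano \cite{BMM} proved that model checking the main logics of knowledge and time is $(k-1)$-$\EXPSPACE$-complete at knowledge alternation depth $k$. Bollig et al.\ \cite{BFNZ} treat depth one with past and metric operators. There are related bounds for quantifier alternation over automatic structures \cite{Kuske,HP}. A worst-case bound of $(n-1)$-$\EXPSPACE$ at order $n$ is the counterpart of \cite{BMM} in the present model, and we do not regard it as our contribution. A worst-case lower bound lets the reduction choose both the observations and the formula. Here one of the two is prescribed, and in Corollary~\ref{cor:both} both are. Cohen and Lomuscio \cite{CL} showed that positive and negative specifications of synchronous systems escape the tower of exponentials. Our second result gives a necessary and sufficient condition for each height of the tower, for the predicates considered here.

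We proceed in two steps.

The first step (Section~\ref{sec:agents}) fixes the event set and the labeling functions. Going from $A_1$ to $A_n$, we discard every agent that sees at least as much as the last agent kept. The number $r$ of agents kept is the \emph{rank}. For predicates with a polynomial-space membership test, verification is in $(r-1)$-$\EXPSPACE$. The main point is the converse: for \emph{every} sequence of agents with at least two labels each, some fixed predicate attains this bound (Theorem~\ref{thm:agents}). Agents may repeat, and they need not have any observable event in common. It follows that the exponential-time bound stated in \cite[Theorem~5.3]{ZHGS} for nested observable event sets is incorrect.

The second step (Section~\ref{sec:pred}) fixes a \emph{finitary} predicate, which sees states or fixed-length tuples of states through finitely many colors. The labeling functions are now part of the input. We show that \emph{every} such predicate gives a problem that is trivial, $\NL$-complete, or complete for one of the classes $\PSPACE,\EXPSPACE,\dots,(n-1)$-$\EXPSPACE$, and that a finite test tells which (Theorem~\ref{thm:pred}). The test uses the nested simulation preorders of Groote and Vaandrager \cite{GV}. The lower bound turns an arbitrary counterexample to the test into a reduction. This idea is modeled on the theorem of Ash and Knight on pairs of computable structures \cite{AK}; we prove a version for automata of polynomial size.

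\section{Preliminaries}\label{sec:prelim}

{\bf Notation.}
We write $\N=\{0,1,\dots\}$ and $\llb i,j\rrb=\{i,\dots,j\}$. The symbol $\subset$ allows equality. The empty word is $\ep$, and $\Gamma^+$ is the set of nonempty words over a finite nonempty alphabet $\Gamma$. The $n$-fold iterated power set of $Q$ is $\Pow_n(Q)$. Put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The class $k$-$\EXPSPACE$ consists of the problems decidable in space $\exp_k(N^{O(1)})$ on inputs of size $N$, so $0$-$\EXPSPACE=\PSPACE$. Completeness refers to logarithmic-space reductions. We use Savitch's theorem and $\NL=\mathsf{coNL}$ freely. The order $n\ge1$ is always fixed.

An FSA is a tuple $G=(Q,E,\dt,Q_0)$ with states $Q$, events $E$, transition function $\dt:Q\times E\to2^Q$, and a nonempty set $Q_0$ of initial states. We extend $\dt$ to sets of states and to words. Runs start in $Q_0$. Their event sequences are the \emph{traces} of $G$ and form the language $L(G)$.

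Agent $A_i$ has a \emph{labeling function} $\ell_i:E\to\Sigma_i\cup\{\ep\}$, extended to a morphism on $E^*$. Its observable event set is $E_i=\{e\in E\mid\ell_i(e)\ne\ep\}$, and its \emph{labels} are the elements of $\ell_i(E_i)$. We call $\ell_i$ a \emph{projection} if it is the identity on $E_i$. For traces $s,t\in L(G)$, write $s\sim_i t$ if $\ell_i(s)=\ell_i(t)$.

\begin{definition}[\cite{ZHGS}]
The \emph{estimates} after a trace $s$ are
\[
\Mt_1(s)=\bigcup_{t\sim_1s}\dt(Q_0,t),\qquad
\Mt_i(s)=\{\Mt_{i-1}(t)\mid t\sim_is\}\quad(i\ge2).
\]
The FSA $G$ \emph{satisfies} a predicate $\pred^n\subset\Pow_n(Q)$ if $\Mt_n(s)\in\pred^n$ for all $s\in L(G)$.
\end{definition}

Thus $\Mt_n(s)$ is the estimate $\Mt_{A_1\leftarrow\cdots\leftarrow A_n}(G,\ell_n(s))$ of \cite{ZHGS}.\footnote{The displayed definition in \cite[Section~5.1]{ZHGS} has terms such as $\ell_1^{-1}(\ell_2(s_3))$. We read them as $\ell_2^{-1}(\ell_2(s_3))$, which is what the observer and the examples there compute.} After reading $\ell_i(s)$, the \emph{order-$i$ observer} of that paper is in state
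\begin{equation}\label{eq:obs}
O_i(s)=\{(q,O_{i-1}(t))\mid t\sim_is,\ q\in\dt(Q_0,t)\},
\end{equation}
where $O_0(t)$ is a dummy symbol $*$. Here $O_1(s)=\Mt_1(s)\times\{*\}$, and $\Mt_i(s)$ is obtained from $O_i(s)$ by recursively dropping the first components at orders above one.

A predicate must be presented in some way before its complexity can be discussed. We assume that it is described by a word in the input, and that a fixed algorithm decides whether $Y\in\pred^n$ in space polynomial in the input size plus the length of $Y$, written with nested braces. We call such a presentation \emph{admissible}. The following class is a special case.

\begin{definition}
Let $C$ be a finite nonempty set of \emph{colors}. Define the sets of \emph{types} by $T_0=C$ and $T_i=2^{T_{i-1}}\setminus\{\emptyset\}$. A \emph{finitary predicate} consists of $C$, an arity $d\ge1$, and a set $P\subset T_n$. Given a coloring $\chi:Q^d\to C$, put
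\[
\theta_1(s)=\chi\big(\Mt_1(s)^d\big),\qquad
\theta_i(s)=\{\theta_{i-1}(t)\mid t\sim_is\}\quad(i\ge2).
\]
The pair $(G,\chi)$ \emph{satisfies} $P$ if $\theta_n(s)\in P$ for all $s\in L(G)$.
\end{definition}

The data $C,d,P$ are fixed, and $\chi$ is given in the input as a table. Current-state opacity has $d=1$ and the colors ``secret'' and ``non-secret''. The high-order opacity of \cite{CYLG} has $d=2$, and the color of a pair tells whether it has to be distinguished.

Both of our lower bounds start from quantified regular conditions. Let $z$ be the input of a reduction. A \emph{condition} $R$ assigns to each $z$ a language $R[z]\subset\Gamma^+$, where $\Gamma$ does not depend on $z$. We usually suppress $z$ and write $R(w)$ for $w\in R[z]$. Words of equal length are paired letter by letter, and the components are called \emph{tracks}. A quantifier $\exists u$ always ranges over the words, over some fixed alphabet, that have the same length as the other tracks.

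\begin{definition}
A condition $R$ belongs to $\D_0$ if a complete deterministic finite automaton for $R[z]$ can be computed from $z$ in logarithmic space. It belongs to $\D_{k+1}$ if $R(w)\Leftrightarrow(\exists u)\neg S(w,u)$ for some $S\in\D_k$.
\end{definition}

The product construction and the prenex rules give the usual closure properties. Each $\D_k$ is closed under finite conjunctions, finite disjunctions, and adding or rearranging tracks. The class $\D_0$ is closed under negation. The class $\D_{k+1}$ contains the members of $\D_k$ and their negations, and is closed under $\exists u$.

\begin{lemma}\label{lem:hard}
Let $k\ge1$.
\begin{enumerate}[(i)]
\item For each $L\in\NL$ there is $R\in\D_0$ such that $z\in L$ if and only if $R[z]\ne\emptyset$.
\item For each $L\in(k-1)$-$\EXPSPACE$ there is $R$ with $\neg R\in\D_k$ such that $z\in L$ if and only if $R[z]\ne\emptyset$.
\item There is $R$ with $\neg R\in\D_k$ such that each $R[z]$ is nonempty and contains only words longer than $\exp_k(|z|)$.
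\end{enumerate}
\end{lemma}

This lemma is an instance of Stockmeyer's counter technique \cite{Stockmeyer}. The Appendix proves it in the form stated.

\section{Order-\texorpdfstring{$n$}{n} estimation-based problems with fixed agents}\label{sec:agents}

\subsection{The general framework}

For labeling functions $\ell,\ell'$ on $E$, write $\ell\preceq\ell'$ if
\[
\ell'(x)=\ell'(y)\ \Longrightarrow\ \ell(x)=\ell(y)\qquad\text{for all }x,y\in E\cup\{\ep\}.
\]
In that case $\ell(s)$ is obtained from $\ell'(s)$ by renaming and erasing letters. For projections, $\preceq$ is containment of the observable event sets.

\begin{definition}
Put $i_1=1$. Given $i_j$, let $i_{j+1}$ be the least $i>i_j$ with $\ell_{i_j}\not\preceq\ell_i$, if there is one. The resulting agents $A_{i_1},\dots,A_{i_r}$ are \emph{essential}, and $r$ is the \emph{rank} of $\ell_1,\dots,\ell_n$.
\end{definition}

\begin{theorem}\label{thm:agents}
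Fix an event set $E$ and labeling functions $\ell_1,\dots,\ell_n$ of rank $r$.
\begin{enumerate}[(i)]
\item For every admissible presentation of predicates, verification is in $(r-1)$-$\EXPSPACE$.
\item If every agent has at least two labels, then verification is $(r-1)$-$\EXPSPACE$-complete for some finitary predicate of arity $1$ with four colors.
\item If every agent has at least two labels, then there are FSAs $G_m$ over $E$ with $m^{O(1)}$ states whose order-$n$ observers have more than $\exp_r(m)$ reachable states.
\end{enumerate}
\end{theorem}

We first remove the inessential agents. Let $\widetilde\Mt_j$ and $\widetilde\theta_j$ be the estimates and types for the sequence $\ell_{i_1},\dots,\ell_{i_r}$. Let $\iota_1$ be the identity, and for $i\ge2$ put
\[
\iota_i(Y)=\begin{cases}
\{\iota_{i-1}(X)\mid X\in Y\}&\text{if $A_i$ is essential},\\
\{\iota_{i-1}(Y)\}&\text{otherwise}.
\end{cases}
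\]
These maps only insert braces, and they are injective.

\begin{lemma}\label{lem:delete}
For every trace $s$, we have $\Mt_n(s)=\iota_n(\widetilde\Mt_r(s))$ and $\theta_n(s)=\iota_n(\widetilde\theta_r(s))$.
\end{lemma}

\begin{proof}
We show by induction on $i$ that $\Mt_i(s)=\iota_i(\widetilde\Mt_j(s))$, where $j$ is largest with $i_j\le i$. For essential $A_i$, the step is the definition of $\widetilde\Mt_j$. Otherwise $\ell_{i_j}\preceq\ell_i$. Then $t\sim_is$ implies $t\sim_{i_j}s$, and hence $\widetilde\Mt_j(t)=\widetilde\Mt_j(s)$. So $\Mt_i(s)=\{\iota_{i-1}(\widetilde\Mt_j(s))\}$. The proof for types is the same.
\end{proof}

\subsection{The upper bound}

The algorithm explores the observer of the essential agents on the fly.

\begin{proof}[Proof of Theorem~\ref{thm:agents}(i)]
Applying $\iota_n$ increases the length of an estimate by at most a constant factor. By Lemma~\ref{lem:delete} we may therefore assume $n=r$.

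Let $K_0=\{*\}$ and $K_i=2^{Q\times K_{i-1}}$, so that $O_i(s)\in K_i$. By induction on $i\ge1$, we have $|K_i|\le\exp_i(N^{O(1)})$, and an element of $K_i$ can be written in space $\exp_{i-1}(N^{O(1)})$.

Define updates $U_i:K_i\times E\to K_i$ recursively, starting with $U_0(*,e)=*$. An \emph{$f$-step} on $Q\times K_{i-1}$ leads from $(q,X)$ to $(q',U_{i-1}(X,f))$, where $q'\in\dt(q,f)$. The \emph{closure} of a set of pairs consists of all pairs reachable from it by zero or more steps whose events are unobservable to $A_i$. If $\ell_i(e)=\ep$, let $U_i(Z,e)=Z$. Otherwise let $U_i(Z,e)$ be the closure of the set of pairs reached from $Z$ by one $f$-step with $\ell_i(f)=\ell_i(e)$.

By \eqref{eq:obs} and induction, $O_i(\ep)$ is the closure of $Q_0\times\{O_{i-1}(\ep)\}$, and $O_i(se)=U_i(O_i(s),e)$ for $se\in L(G)$. A closure is computed by adding successors until nothing changes. Hence $O_i(\ep)$ and $U_i$ are computable in space $\exp_{i-1}(N^{O(1)})$.

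To find a violation, guess a run one transition at a time, storing only its last state and $O_r(s)$. At some point, extract $\Mt_r(s)$ and check that it is not in the predicate. This takes nondeterministic space $\exp_{r-1}(N^{O(1)})$.
\end{proof}

\subsection{The lower bounds}

By Lemma~\ref{lem:delete}, a predicate $P\subset T_r$ for the essential agents is equivalent to the predicate $\iota_n(P)$ for all agents. So we renumber the essential agents as $A_1,\dots,A_r$ and work with them alone. Each has at least two labels, and $\ell_i\not\preceq\ell_{i+1}$ for $i<r$.

Let $R$ be a condition with $\neg R\in\D_r$. Unfolding the definition gives alphabets $\Gamma_r,\dots,\Gamma_0$ with $\Gamma_{i-1}=\Gamma_i\times\Delta_{i-1}$, and conditions $R_i$ over $\Gamma_i$, such that
\[
R_r=\neg R,\qquad R_i(\tau)\Leftrightarrow(\exists u)\neg R_{i-1}(\tau,u),\qquad R_0\in\D_0 .
\]
We regard the words $\tau\in\Gamma_i^+$ as the \emph{nodes of height $i$} of a forest. For $i\ge1$, the children of $\tau$ are the words $(\tau,u)$. Put $\val(\tau)=1$ if $R_i(\tau)$ holds, and $\val(\tau)=0$ otherwise. An inner node has value $1$ exactly when some child has value $0$. The roots of value $0$ are the words of $R$.

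We want agent $A_i$ to evaluate the nodes of height $i$. There are two obstacles. The agents have no common clock, and $A_i$ may see information that is intended for $A_j$ with $j<i-1$. We handle the first with a block code and the second with the predicate.

\paragraph{The code.}
For $i<r$, choose $x_i,y_i\in E\cup\{\ep\}$ with $\ell_i(x_i)\ne\ell_i(y_i)$ and $\ell_{i+1}(x_i)=\ell_{i+1}(y_i)$. Choose $x_r\in E_r$ and $y_r=\ep$. Let $\zeta$ be a word listing all events, and put
\[
c_i^0=x_i\,\zeta\,y_i,\qquad c_i^1=y_i\,\zeta\,x_i .
\]
Then
\begin{equation}\label{eq:code}
|\ell_j(c_i^0)|=|\ell_j(c_i^1)|\ge1\ \text{ for all }j,\qquad
\ell_i(c_i^0)\ne\ell_i(c_i^1),\qquad
\ell_{i+1}(c_i^0)=\ell_{i+1}(c_i^1)\ \text{ if }i<r.
\end{equation}
Only the middle assertion needs an argument. If $\ell_i(x_i)$ and $\ell_i(y_i)$ are both nonempty, the two images have different first letters. Otherwise, equality would mean $a\,\ell_i(\zeta)=\ell_i(\zeta)\,a$ for a label $a$. This forces $\ell_i(\zeta)\in a^*$, whereas $A_i$ has two labels.

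For $i\in\llb1,r\rrb$, encode the symbols of $\Gamma_i\cup\{\square,\#\}$ by distinct binary strings of equal length. Replace each bit $b$ by $c_i^b$, and call the resulting code $\gamma_i$. A \emph{block} is a word $\gamma_1(g_1)\cdots\gamma_r(g_r)$, and $g_i$ is its symbol on \emph{channel $i$}. By \eqref{eq:code}, the $\ell_i$-images of all blocks have one length $\lambda_i\ge1$, and the image of each channel occupies a fixed range of positions. Moreover, the $\ell_i$-image of a block determines channel $i$, and for $i\ge2$ it does not depend on channel $i-1$.

For a letter $g\in\Gamma_h$, let $\beta(g)$ be the block whose channel $i$ carries the $\Gamma_i$-component of $g$ if $i\ge h$, and $\square$ if $i<h$. There is no channel $0$, so the $\Delta_0$-component is never written. Extend $\beta$ to nodes letter by letter. The \emph{tail block} $\beta(\#)$ carries $\#$ on every channel.

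\paragraph{The automaton.}
The FSA $G$ chooses a height $h\in\llb0,r\rrb$ through its initial state. It guesses a node $\tau$ of height $h$ letter by letter while generating $\beta(\tau)$, and then generates tail blocks forever. If $h=0$, it also runs the deterministic automaton for $R_0$ on $\tau$. Until the first tail block is complete, the state has color $\bot$. From then on it has color $\square$ if $h>0$, and color $\val(\tau)$ if $h=0$. Apart from a state of the automaton for $R_0$, only a constant amount of information is stored. So $G$ and its coloring, with $C=\{0,1,\square,\bot\}$, are computable in logarithmic space.

Call a run \emph{finished} if it has completed at least one tail block. We identify a finished run $\rho$ with the pair $(\tau,\eta)$, where $\tau$ is the guessed node and $\beta(\tau)\eta$ is the trace. The height of $\rho$ is that of $\tau$. If this height is at most $i$, let $\kappa_i(\rho)$ be the ancestor of $\tau$ of height $i$, which may be $\tau$ itself. Otherwise put $\kappa_i(\rho)=\square$.

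We apply $\sim_i$ and $\theta_i$ to runs through their traces, and let $\theta_0(\rho)$ be the color of the last state of $\rho$. Then $\theta_i(\rho)=\{\theta_{i-1}(\rho')\mid\rho'\sim_i\rho\}$ for all $i\ge1$.

\begin{lemma}\label{lem:runs}
Let $i\in\llb1,r\rrb$.
\begin{enumerate}[(i)]
\item If $\rho\sim_i\rho'$ and both runs are finished, then $\kappa_i(\rho)=\kappa_i(\rho')$.
\item If $(\sigma,\eta)$ is a finished run of height $i$ and $\sigma'$ is a child of $\sigma$, then $(\sigma,\eta)\sim_i(\sigma',\eta)$.
\item If $\rho\sim_i\rho'$ and $\rho$ has completed $m\ge2$ tail blocks, then $\rho'$ has completed at least $m-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\rho\sim_i\rho'$ and that these runs have completed $b$ and $b'$ blocks in total. The first $\min(b,b')$ blocks have the same $\ell_i$-images in both runs, and so the same symbols on channel $i$. If both runs are finished, these symbols include the first $\#$. The word before it is $\kappa_i(\rho)$ if the height is at most $i$, and a nonempty word of $\square$'s otherwise. This proves (i).

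Comparing the lengths of the observations gives $b\lambda_i\le(b'+1)\lambda_i$. So $b'\ge b-1$, and agreement on channel $i$ gives (iii). For (ii), the words $\beta(\sigma)$ and $\beta(\sigma')$ are equal if $i=1$, and differ only on channel $i-1$ if $i\ge2$.
\end{proof}

\paragraph{The predicate.}
Call a type \emph{clean} if $\bot$ occurs nowhere in it. If $\theta_i(\rho)$ is clean, then $\rho$ is finished, because the relations $\sim_j$ are reflexive. We define an evaluation of clean types with values in $\{0,1,\square,?\}$. Let $\ev_0$ be the identity. For a clean $Y\in T_i$ with $i\ge1$, put $B=\{\ev_{i-1}(X)\mid X\in Y\}$ and
\[
\ev_i(Y)=\begin{cases}
?&\text{if }\square\notin B,\\
\square&\text{if }B=\{\square\},\\
1&\text{if }\{\square,0\}\subset B,\\
0&\text{otherwise}.
\end{cases}
\]
The presence of $\square$ in $B$ will certify that $A_i$ has not ruled out any child by looking at lower channels. Let $P\subset T_r$ consist of all types except the clean types $Y$ with $\ev_r(Y)=0$. This predicate depends only on $r$.

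\begin{lemma}\label{lem:eval}
Let $i\in\llb0,r\rrb$, let $\theta_i(\rho)$ be clean, and let $h$ be the height of $\rho$. Then $\ev_i(\theta_i(\rho))$ is $\square$ if $h>i$, is $\val(\kappa_i(\rho))$ if $h=i$, and is $\val(\kappa_i(\rho))$ or $?$ if $h<i$.
\end{lemma}

\begin{proof}
For $i=0$ this is the definition of the coloring. Let $i\ge1$. Every $\rho'\sim_i\rho$ has a clean type $\theta_{i-1}(\rho')$. So $\rho'$ is finished, the induction hypothesis applies to it, and $\kappa_i(\rho')=\kappa_i(\rho)$ by Lemma~\ref{lem:runs}(i).

If $h>i$, then all these runs have height greater than $i$, and $B=\{\square\}$.

Let $h\le i$ and $\sigma=\kappa_i(\rho)$. A run in the $\sim_i$-class of $\rho$ contributes $\square$ to $B$ if its node is $\sigma$. Otherwise it contributes $?$ or the value of a child of $\sigma$. If no run in the class has node $\sigma$, then $h<i$ and the evaluation is $?$, as allowed.

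Now suppose that the class contains a run $(\sigma,\eta)$. By Lemma~\ref{lem:runs}(ii), it contains $(\sigma',\eta)$ for every child $\sigma'$. This run has height $i-1$ and contributes exactly $\val(\sigma')$. Hence $\square\in B$, $B\ne\{\square\}$, and $0\in B$ if and only if some child has value $0$. The evaluation is therefore $\val(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agents}(ii) and (iii)]
If $\theta_r(\rho)\notin P$, then Lemma~\ref{lem:eval} shows that $\kappa_r(\rho)$ is a root of value $0$, that is, a word of $R$.

Conversely, let $\tau$ be a word of $R$ and let $\rho=(\tau,\beta(\#)^{r+1})$. By Lemma~\ref{lem:runs}(iii), every chain $\rho\sim_r\rho_{r-1}\sim_{r-1}\cdots\sim_1\rho_0$ ends in a finished run. So $\theta_r(\rho)$ is clean, and $\theta_r(\rho)\notin P$ by Lemma~\ref{lem:eval}. Thus $G$ violates $P$ if and only if $R[z]\ne\emptyset$. Part (ii) follows from part (i), Lemma~\ref{lem:hard}(ii), and closure of $(r-1)$-$\EXPSPACE$ under complement.

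For (iii), take $R$ from Lemma~\ref{lem:hard}(iii) with $k=r$ and $|z|=m$. Violating runs exist, and each has more than $\exp_r(m)$ blocks. Return to the original numbering of the agents. Every block is visible to $A_n$, since it contains $\zeta$. So the order-$n$ observer has a violating state that is reachable, but only by observations longer than $\exp_r(m)$. A shortest path to this state repeats no state.
\end{proof}

\begin{remark}
The assumption of two labels cannot be dropped from (ii) unless $\mathsf{coNP}=\PSPACE$. If $n=1$ and there is a single label, every estimate is reached by an observation of length less than $2^{|Q|}$. One can guess this length in binary and compute the estimate by repeated squaring of a Boolean matrix. So every finitary predicate can then be verified in $\mathsf{coNP}$.
\end{remark}

\subsection{A special case --- nested observable event sets}

Consider projections such that $E_i$ and $E_{i+1}$ are comparable for each $i<n$. According to \cite[Theorem~5.3]{ZHGS}, the order-$n$ observer can then be computed, and the property verified, in exponential time. If $E_1\subset E_i$ for all $i$, the rank is $1$, and verification is indeed in $\PSPACE$ for admissible presentations. A strictly decreasing sequence, however, has rank $n$.

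\begin{corollary}\label{cor:nested}
Fix projections with $E_1\supsetneq\cdots\supsetneq E_n$ and $|E_n|\ge2$. Then verification of some finitary predicate is $(n-1)$-$\EXPSPACE$-complete, and the order-$n$ observer of an FSA with $m^{O(1)}$ states can have more than $\exp_n(m)$ reachable states.
\end{corollary}

So the claim about the observer fails for every $n\ge2$. The claim about verification fails for every $n\ge3$ by the space hierarchy theorem, and for $n=2$ unless $\EXPTIME=\EXPSPACE$. The argument in \cite{ZHGS} uses Fact~3 of that paper, which equates the numbers of reachable states of the order-$2$ observer and of the ordinary observer of $A_2$ when $E_2\subset E_1$. The latter number is at most $2^{|Q|}$, so Corollary~\ref{cor:nested} refutes this equality as well.

\section{Order-\texorpdfstring{$n$}{n} estimation-based problems with a fixed predicate}\label{sec:pred}

\subsection{The general framework}

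Types can be viewed as trees with colored leaves. We compare them by nested simulation \cite{GV}, in the following form.

\begin{definition}
On every $T_i$, the relation $\le_0$ holds between any two types. Let $k\ge1$. On $T_0$, the relation $\le_k$ is equality. For $X,Y\in T_i$ with $i\ge1$, write $X\le_kY$ if both of the following hold:
\begin{align}
&(\forall x\in X)(\exists y\in Y)[x\le_ky],\label{eq:forth}\\
&(\forall y\in Y)(\exists x\in X)[y\le_{k-1}x].\label{eq:back}
\end{align}
\end{definition}

For example, on $T_1$ the relation $\le_1$ is inclusion and $\le_2$ is equality.

\begin{lemma}\label{lem:orders}
Each $\le_k$ is a preorder. If $X\le_{k+1}Y$, then $X\le_kY$ and $Y\le_kX$. On $T_i$, the relation $\le_k$ is equality for all $k>i$.
\end{lemma}

\begin{proof}
We use induction on $i$; the case $i=0$ is clear. Reflexivity and transitivity pass from $T_{i-1}$ to $T_i$ through \eqref{eq:forth} and \eqref{eq:back}.

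The second assertion is trivial for $k=0$. Let $k\ge1$ and $X\le_{k+1}Y$. Every member of $X$ is $\le_{k+1}$-below a member of $Y$, and every member of $Y$ is $\le_k$-below a member of $X$. By induction, both statements also hold with $\le_k$ and with $\le_{k-1}$. This gives $X\le_kY$ and $Y\le_kX$.

If $k>i$, then $\le_k$ and $\le_{k-1}$ are equality on $T_{i-1}$. So \eqref{eq:forth} and \eqref{eq:back} say that $X\subset Y$ and $Y\subset X$.
\end{proof}

\begin{definition}
The \emph{level} of $P\subset T_n$ is the least $k$ such that $P$ is downward closed under $\le_k$, that is, $X\le_kY$ and $Y\in P$ imply $X\in P$.
\end{definition}

By Lemma~\ref{lem:orders}, the level is at most $n+1$, and $P$ is also downward closed for every larger index. Since $T_n$ is finite, the level can be computed from $P$.

\begin{theorem}\label{thm:pred}
Fix a finitary predicate $P\subset T_n$ of level $k$. Given $G$, $\chi$, and $\ell_1,\dots,\ell_n$, the problem of deciding whether $(G,\chi)$ satisfies $P$ is
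\begin{enumerate}[(i)]
\item trivial if $k=0$;
\item $\NL$-complete if $k=1$;
\item $(k-2)$-$\EXPSPACE$-complete if $k\ge2$.
\end{enumerate}
The lower bounds hold for every fixed event set $E$ and all fixed projections with $E_1\supsetneq\cdots\supsetneq E_n$ and $|E_n|\ge2$. If also $E_1\ne E$, they hold for deterministic $G$.
\end{theorem}

Level $0$ means $P=\emptyset$ or $P=T_n$, which gives (i). The next two subsections prove the rest.

\subsection{The upper bound}

Consider a language over $E$ that depends on the input. Call it \emph{$k$-constructible} if a nondeterministic automaton for it, with $\ep$-transitions allowed, can be output using working space $O(\log N)$ when $k=1$, and $\exp_{k-2}(N^{O(1)})$ when $k\ge2$. Such an automaton has size at most $\exp_{k-1}(N^{O(1)})$.

Union, intersection, and the operation
\[
\Diamond_iW=L(G)\cap\ell_i^{-1}(\ell_i(W))
\]
can be performed on automata in logarithmic space. So they preserve $k$-constructibility, by the usual composition of space-bounded transducers. The subset construction needs space polynomial in the size of its input. So the complement of a $k$-constructible language is $(k+1)$-constructible.

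\begin{lemma}\label{lem:construct}
For all $k\ge1$, $i\in\llb1,n\rrb$, and $X\in T_i$, the language
\[
W_{i,k}(X)=\{s\in L(G)\mid X\le_k\theta_i(s)\}
\]
is $k$-constructible.
\end{lemma}

\begin{proof}
We use induction on $k$, and for fixed $k$ induction on $i$. By Lemma~\ref{lem:orders}, $X\le_kY$ is equivalent to \eqref{eq:forth} together with $Y\le_{k-1}X$. We treat these two requirements for $Y=\theta_i(s)$.

For $i\ge2$, requirement \eqref{eq:forth} defines the language $\bigcap_{x\in X}\Diamond_iW_{i-1,k}(x)$. The number of factors is constant, so this language is $k$-constructible. For $i=1$, the requirement says that $c\in\theta_1(s)$ for each $c\in X$. With $L_q=\{t\mid q\in\dt(Q_0,t)\}$, the traces with $c\in\theta_1(s)$ form the language
\[
\bigcup_{\chi(q_1,\dots,q_d)=c}\big(\Diamond_1L_{q_1}\cap\cdots\cap\Diamond_1L_{q_d}\big).
\]
Since $d$ is fixed, this language is $1$-constructible.

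The requirement $\theta_i(s)\le_{k-1}X$ is vacuous for $k=1$. For $k\ge2$, reflexivity and transitivity show that it defines
\[
L(G)\setminus\bigcup_{Z\not\le_{k-1}X}W_{i,k-1}(Z).
\]
The union is $(k-1)$-constructible, so this language is $k$-constructible.
\end{proof}

If $P$ has level $k\ge1$, the violating traces form the language $\bigcup_{X\notin P}W_{n,k}(X)$, which is $k$-constructible. Nonemptiness of an automaton can be tested in nondeterministic space logarithmic in its size. This proves the upper bounds of Theorem~\ref{thm:pred}.

\subsection{The lower bound}

All we know about a predicate of level $k$ is that it rejects some $X$ and accepts some $Y$ with $X\le_{k-1}Y$. The reduction must therefore produce one of these two types after \emph{every} trace. We first do this for words with tracks, and then pass to an FSA. Maps on words may depend on the input $z$, as conditions do. Alphabets and all other finite data below are independent of $z$.

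\begin{definition}\label{def:real}
A map $F:\Gamma^+\to T_i$ is \emph{realizable} if there are alphabets $\Delta_{i-1},\dots,\Delta_0$ and maps
\[
F_j:(\Gamma\times\Delta_{i-1}\times\cdots\times\Delta_j)^+\to T_j,\qquad j\in\llb0,i\rrb,
\]
such that $F_i=F$, $F_j(\tau)=\{F_{j-1}(\tau,u)\mid u\in\Delta_{j-1}^{|\tau|}\}$ for $j\ge1$, and $F_0^{-1}(c)\in\D_0$ for every color $c$.
\end{definition}

We need one closure property. If $F^1,\dots,F^m$ are realizable maps with arguments $(w,u)$ and values in $T_{i-1}$, then
\begin{equation}\label{eq:union}
w\longmapsto\{F^j(w,u)\mid j\in\llb1,m\rrb,\ |u|=|w|\}\quad\text{is realizable.}
\end{equation}
Indeed, after adding ignored tracks, all $m$ realizations use the same alphabets. Add to $u$ a track over $\llb1,m\rrb$, and let the bottom map act as $F^j_0$, where $j$ is the first letter of the new track.

A map with only the two values $X$ and $Y$ may need more than two values at the next depth. The induction therefore requires a more general statement. Let $V\subset\N^{k+1}$ be finite, with coordinates numbered $0,\dots,k$. Write $a<_jb$ if $a$ and $b$ agree in the coordinates below $j$ and $a_j<b_j$. Call $f:V\to T_i$ \emph{monotone} if $a<_jb$ implies $f(a)\le_jf(b)$. Call $v:\Gamma^+\to V$ \emph{graded} if the condition $v_j(w)\ge c$ belongs to $\D_j$ for all $j$ and $c$.

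\begin{lemma}\label{lem:real}
If $f:V\to T_i$ is monotone and $v:\Gamma^+\to V$ is graded, then $f\circ v$ is realizable.
\end{lemma}

\begin{proof}
We use induction on $i$. On $T_0$, the relations $\le_j$ with $j\ge1$ are equality. So for $i=0$ the value $f(a)$ depends only on $a_0$, and the preimages of colors under $f\circ v$ belong to $\D_0$.

Let $i\ge1$. Fix $a\in V$ and $x\in f(a)$. We construct a realizable map $F^{a,x}$ with values in $T_{i-1}$ such that
\begin{enumerate}[(a)]
\item $F^{a,x}(w,u)\in f(v(w))$ for all $w$ and $u$;
\item if $v(w)=a$, then $F^{a,x}(w,u)=x$ for some $u$.
\end{enumerate}
Applying \eqref{eq:union} to the finitely many maps $F^{a,x}$ then yields exactly $f\circ v$.

\emph{Step 1: adding witnesses.}
Permuting the values of coordinate $0$ preserves monotonicity, because $\le_0$ relates all types. It preserves gradedness, because $\D_0$ is closed under Boolean operations. So we may assume $a_0=0$. For $j<k$, choose $S_j\in\D_j$ with
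\begin{equation}\label{eq:witness}
v_{j+1}(w)\ge a_{j+1}\iff(\exists u_j)\neg S_j(w,u_j).
\end{equation}
Let $u=(u_0,\dots,u_{k-1})$, or a dummy track if $k=0$. Put
\[
v'_j(w,u)=\begin{cases}
2v_j(w)+1&\text{if $j<k$ and $S_j(w,u_j)$ holds},\\
2v_j(w)&\text{otherwise}.
\end{cases}
\]
We have $v'_j\ge2c$ if and only if $v_j\ge c$. With $S_k$ read as false, $v'_j\ge2c+1$ is equivalent to
\[
v_j\ge c+1\quad\text{or}\quad(v_j\ge c\text{ and }S_j).
\]
So $v'$ is graded.

\emph{Step 2: the vector $2a$ comes first.}
For $b\in\N^{k+1}$, define $\hat b$ by $\hat b_j=\lfloor b_j/2\rfloor$. Let $V'$ be the finite set of all $b$ such that $\hat b\in V$ and
\begin{equation}\label{eq:domain}
b_j=2a_j\ \Longrightarrow\ b_{j+1}\ge2a_{j+1}\qquad\text{for all }j<k.
\end{equation}
All values of $v'$ lie in $V'$: if $v'_j$ is even, then $S_j$ fails, and \eqref{eq:witness} gives $v_{j+1}\ge a_{j+1}$.

The vector $2a$ is the lexicographically least member of $V'$. To see this, let $b\in V'$ first differ from $2a$ in coordinate $j$. If $j=0$, then $b_0>0=2a_0$. If $j\ge1$, then $b_{j-1}=2a_{j-1}$, and \eqref{eq:domain} gives $b_j>2a_j$.

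\emph{Step 3: choosing members.}
For $b,b'\in V'$ we claim that
\begin{equation}\label{eq:lift}
b<_jb'\ \Longrightarrow\ f(\hat b)\le_jf(\hat b').
\end{equation}
If $\hat b<_j\hat b'$, this is monotonicity of $f$. Otherwise $\hat b$ and $\hat b'$ agree in coordinates $0,\dots,j$. Then they are equal, or their images are related by $\le_{j'}$, in one direction or the other, for some $j'>j$. In each case Lemma~\ref{lem:orders} gives \eqref{eq:lift}.

Define $f':V'\to T_{i-1}$ in increasing lexicographic order, maintaining $f'(b)\in f(\hat b)$. Start with $f'(2a)=x$. If $b'$ is the successor of $b$ and $b<_jb'$, choose $f'(b')\in f(\hat b')$ with $f'(b)\le_jf'(b')$. For $j\ge1$, this is possible by \eqref{eq:lift} and \eqref{eq:forth}. For $j=0$, any member of the nonempty set $f(\hat b')$ will do.

The map $f'$ is monotone. Indeed, if $b<_jb'$, then every vector between $b$ and $b'$ agrees with them below coordinate $j$. So each successor step between them has index at least $j$, and Lemma~\ref{lem:orders} gives $f'(b)\le_jf'(b')$.

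By the induction hypothesis, $F^{a,x}=f'\circ v'$ is realizable. It satisfies (a), since $b=v'(w,u)$ implies $\hat b=v(w)$. If $v(w)=a$, then by \eqref{eq:witness} some $u$ makes all $S_j$ false. For this $u$ we have $v'(w,u)=2a$, which gives (b).
\end{proof}

\begin{lemma}\label{lem:fsa}
Fix $E$ and projections with $E_1\supsetneq\cdots\supsetneq E_n$ and $|E_n|\ge2$. Let $F:\Gamma^+\to T_n$ be realizable. Then one can compute from $z$, in logarithmic space, an FSA $G$ over $E$ and a coloring $\chi$ with
\[
\{\theta_n(s)\mid s\in L(G)\}=F(\Gamma^+).
\]
If $E_1\ne E$, then $G$ can be taken deterministic.
\end{lemma}

\begin{proof}
Suppose first that $E_1\ne E$. Choose $e_0\in E\setminus E_1$, events $e_i\in E_i\setminus E_{i+1}$ for $1\le i<n$, and two distinct events $e_n,\#\in E_n$. Among these, $A_i$ observes exactly $\#,e_n,\dots,e_i$.

Take the maps $F_j$ of Definition~\ref{def:real}, and identify each of $\Gamma,\Delta_{n-1},\dots,\Delta_0$ with an initial segment of $\N$. Encode a letter $g=(g_n,\dots,g_0)$ of their product by $e_n^{g_n}\cdots e_0^{g_0}$. Encode a nonempty word by the codes of its letters, separated by $\#$. This code is injective, and every prefix of a codeword is a codeword. In particular, $\ep$ encodes the single letter $(0,\dots,0)$.

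A product of the automata for the conditions $F_0^{-1}(c)$ is a deterministic automaton whose state determines the value of $F_0$. Let $p_0$ be its initial state, and write $p\cdot g$ for its transitions. The states of $G$ are the pairs $(p,g)$, and the initial state is $(p_0,(0,\dots,0))$. Event $e_j$ increments $g_j$. It is enabled when $g_j$ is not maximal and all components of smaller index are zero. Event $\#$ leads to $(p\cdot g,(0,\dots,0))$. Give $(p,g)$ the color determined by $p\cdot g$, and let $\chi$ give a tuple the color of its first component.

The traces of $G$ are exactly the codewords. The code $s$ of $(w,u_{n-1},\dots,u_0)$ leads to a state of color $F_0(w,u_{n-1},\dots,u_0)$. Two traces are $\sim_i$-equivalent if and only if they have the same tracks $w,u_{n-1},\dots,u_i$. By induction on $i$, we get $\theta_i(s)=F_i(w,u_{n-1},\dots,u_i)$. So $\theta_n(s)=F(w)$.

If $E_1=E$, carry out the construction with an additional unobservable event $e_0$, and then eliminate it. The new initial states are those reachable by $e_0^*$, and the new $e$-transitions are the paths labeled by words of $e\,e_0^*$. These paths have bounded length, so logarithmic space suffices. The effect is to erase $e_0$ from the traces, and no estimate changes.
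\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:pred}]
Let $P$ have level $k\ge1$. Choose $X\notin P$ and $Y\in P$ with $X\le_{k-1}Y$. Let $R$ be any condition with $\neg R\in\D_{k-1}$. Consider the two vectors $a=(0,\dots,0,0)$ and $b=(0,\dots,0,1)$ in $\N^k$. Put $f(a)=X$ and $f(b)=Y$. Put $v(w)=a$ if $R(w)$ holds, and $v(w)=b$ otherwise.

Then $f$ is monotone and $v$ is graded. Lemmas~\ref{lem:real} and~\ref{lem:fsa} give a colored FSA all of whose order-$n$ types lie in $\{X,Y\}$, and in which $X$ occurs if and only if $R[z]\ne\emptyset$. So it violates $P$ if and only if $R[z]\ne\emptyset$. Now apply Lemma~\ref{lem:hard}(i) if $k=1$, and Lemma~\ref{lem:hard}(ii) with $k-1$ in place of $k$ if $k\ge2$. All the classes concerned are closed under complement.
\end{proof}

\subsection{A special case --- pairwise comparable projections}

For hierarchically informed agents, both the agents and the predicate can be prescribed.

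\begin{corollary}\label{cor:both}
Fix $E$ and projections whose observable event sets are pairwise comparable and have at least two elements each. Let $r$ be their rank. Fix a finitary predicate $P\subset T_n$, and let $k$ be the level of $\iota_n^{-1}(P)\subset T_r$. Then verification of $P$ is trivial if $k=0$, $\NL$-complete if $k=1$, and $(k-2)$-$\EXPSPACE$-complete if $k\ge2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:delete}, the problem is that of verifying $\iota_n^{-1}(P)$ for the essential agents. Their event sets are comparable and satisfy $E_{i_j}\not\subset E_{i_{j+1}}$, so they decrease strictly. Apply Theorem~\ref{thm:pred}.
\end{proof}

\subsection{Case study 1: Quantifier prefixes and opacity}

In both case studies the labeling functions are part of the input, and $C=\{0,1\}$. For quantifiers $\Qu_n,\dots,\Qu_1\in\{\forall,\exists\}$, consider the predicate
\[
P=\{Y_n\in T_n\mid(\Qu_nY_{n-1}\in Y_n)\cdots(\Qu_1Y_0\in Y_1)[Y_0=1]\}.
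\]
Here $\Qu_i=\forall$ reads ``$A_i$ knows that'', and $\Qu_i=\exists$ reads ``$A_i$ considers it possible that''.

\begin{proposition}\label{prop:prefix}
The level of $P$ is the number of maximal blocks of equal quantifiers in the word $\forall\,\Qu_n\cdots\Qu_1$.
\end{proposition}

\begin{proof}
Let $b$ be the number of blocks of $\Qu_n\cdots\Qu_1$. Put $H=P$ if $\Qu_n=\exists$, and $H=T_n\setminus P$ otherwise. We show by induction on $n$ that $H$ is upward closed under $\le_b$, and that there are $X\notin H$ and $Y\in H$ with $X\le_bY$.

For $n=1$, we have $H=\{Z\mid c\in Z\}$ for one color $c$. Take $X=\{1-c\}$ and $Y=\{0,1\}$. For $n>1$, let $b',H',X',Y'$ belong to $\Qu_{n-1}\cdots\Qu_1$.

If $\Qu_n=\Qu_{n-1}$, then $b=b'$ and $H=\{Z\mid Z\cap H'\ne\emptyset\}$. This set is upward closed by \eqref{eq:forth}. Take $X=\{X'\}$ and $Y=\{Y'\}$; condition \eqref{eq:back} holds by Lemma~\ref{lem:orders}.

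Otherwise $b=b'+1$ and $H=\{Z\mid Z\not\subset H'\}$. By Lemma~\ref{lem:orders}, the complement of $H'$ is upward closed under $\le_b$, and hence so is $H$. Take $X=\{Y'\}$ and $Y=\{X',Y'\}$. This completes the induction.

If $\Qu_n=\exists$, then $P=H$ is downward closed under $\le_{b+1}$ by Lemma~\ref{lem:orders}, but not under $\le_b$. If $\Qu_n=\forall$, then $P$ is downward closed under $\le_b$. It is not so under $\le_{b-1}$, since $Y\le_{b-1}X$.
\end{proof}

The prefix $\exists$ with $d=1$ is current-state opacity, which has level $2$. The prefix $\exists\forall$ with $d=1$ is the order-$2$ current-state opacity of \cite{ZHGS} in which the secret estimates are those containing a state of color $0$. It has level $3$, so it is $\EXPSPACE$-complete. More generally, the alternating prefix $\exists\forall\exists\cdots$ of length $n$ gives an $(n-1)$-$\EXPSPACE$-complete problem.

In contrast, $\forall\cdots\forall\exists\exists$ has level $2$ for every $n\ge2$. The order-$3$ current-state opacity of \cite{ZHGS} has the prefix $\forall\exists\exists$, with $d=2$ and color $1$ on the pairs of distinct states. It is therefore in $\PSPACE$; the bound given there is $2$-$\EXPTIME$.

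\subsection{Case study 2: Order-\texorpdfstring{$n$}{n} critical observability}

Let $d=1$ and $P=\{Z\in T_n\mid|Z|=1\}$. For $n=1$ this is critical observability. For $n\ge2$ it says that $A_n$ always knows the type of the estimate of $A_{n-1}$.

This predicate has level $n$. Indeed, $\le_n$ is equality on $T_{n-1}$. So $Z\le_nZ'$ implies $Z\subset Z'$, and $P$ is downward closed under $\le_n$. On the other hand, there are distinct $X,Y\in T_{n-1}$ with $X\le_{n-1}Y$. For $n=1$ take the two colors, and for $n\ge2$ take the pair constructed above for an alternating prefix of length $n-1$. Then $\{X,Y\}\le_{n-1}\{Y\}$, so $P$ is not downward closed under $\le_{n-1}$.

The property is thus $\NL$-complete for $n=1$, in agreement with \cite{Masopust}, and $(n-2)$-$\EXPSPACE$-complete for every $n\ge2$.

\section{Conclusion}

The order $n$ gives only an upper bound on the cost of verifying an estimation-based property. For fixed agents with at least two labels each, the worst-case cost is determined by their rank. For a fixed finitary predicate and arbitrary agents, it is determined by the level. For pairwise comparable projections onto at least two events, it is determined for each choice of agents and finitary predicate.

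Two cases remain open. One is the exact complexity when some agents have fewer than two labels. The other is the joint classification when both the predicate and an arbitrary sequence of labeling functions are fixed. There the rank and the level still give upper bounds, but some types may be impossible to produce, for instance when an agent occurs twice.

\section*{Appendix: Proof of Lemma~\ref{lem:hard}}

Part (i) is the $\NL$-hardness of reachability in directed graphs of out-degree two. Label the outgoing edges of each vertex by $0$ and $1$, and take the source and the target to be distinct.

For (ii) and (iii), let $m\ge|z|+3$ be a polynomial in $|z|$. Put $t_0=m$ and $t_{j+1}=t_j2^{t_j}$, so that $t_j\ge\exp_j(m)$. Number the positions of a word from $0$, and represent a position by a track in $0^*10^*$. Let $\Dist_j(x,y)$ be the condition that $x$ and $y$ are positions with $y=x+t_j$. We claim that $\Dist_j\in\D_{j+1}$.

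An automaton with $O(m)$ states checks $\Dist_0$. For the induction step, $\Dist_{j+1}(x,y)$ holds if and only if there are a track of marks and a track of bits with the following properties.
\begin{enumerate}[(a)]
\item We have $x<y$, both positions are marked, and $\Dist_j(x,x')$ holds for the first marked position $x'>x$.
\item Whenever $\Dist_j(p,p')$ holds with $x\le p$ and $p'\le y$, position $p$ is marked if and only if $p'$ is marked.
\item Cut $\llb x,y-1\rrb$ into segments that start at the marks. The first segment carries only zeros. The last segment carries only ones, and no other segment does.
\item Whenever $\Dist_j(p,p')$ holds with $x\le p$ and $p'<y$, the bits at $p$ and $p'$ differ if and only if all bits before $p$ in its segment are ones.
\end{enumerate}
Indeed, (a) and (b) say that all segments have length $t_j$. Then (c) and (d) say that the segments list $0,1,\dots,2^{t_j}-1$ in binary, least significant bit first.

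Apart from $\Dist_j$, these properties involve only fixed regular relations between tracks. So (c) is in $\D_0$, while (a) and the negations of (b) and (d) are in $\D_{j+1}$. Hence $\Dist_{j+1}\in\D_{j+2}$, which proves the claim.

Every $R'\in\D_{k+1}$ has the form $(\exists u)R(w,u)$ with $\neg R\in\D_k$, and $R$ and $R'$ contain words of exactly the same lengths. So in (ii) and (iii) it suffices to find a suitable condition in $\D_{k+1}$. For (iii), take $\Dist_k$.

For (ii), take a deterministic one-tape machine deciding $L$ within the given space bound, and let halting configurations repeat forever. Choose $m$ so large that every configuration on input $z$ fits in a word of length $t=t_{k-1}$. This word consists of a separator followed by the tape cells, with the state attached to the scanned cell. Let $\xi$ be the infinite concatenation of the successive configurations. There is a fixed function $\nu$ such that
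\[
\xi(p+t)=\nu\big(\xi(p-1),\xi(p),\xi(p+1)\big)\qquad\text{for all }p\ge1.
\]
By induction on positions, a word $w$ is a prefix of $\xi$ of length greater than $t$ if and only if it has the following two properties.
\begin{enumerate}[(1)]
\item It begins with a separator, the initial tape content for $z$ with the initial state, some blanks, and a second separator. The positions of these two separators satisfy $\Dist_{k-1}$.
\item Whenever $p\ge1$ and $\Dist_{k-1}(p,p')$ holds, $w(p')=\nu(w(p-1),w(p),w(p+1))$.
\end{enumerate}
Property (1) and the negation of (2) are in $\D_k$. Add the regular requirement that an accepting state occurs in $w$. The resulting condition is in $\D_{k+1}$, and it is satisfiable if and only if $z\in L$. \qed

\end{document}
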